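# A short proof that the coincidence test for uniformity is rate-optimal given sparse data

Claude

*Autonomous unpublished manuscript*

***Abstract*— Why does a count of coincidences detect nonuniformity from so few samples? Given $N=o(m)$ samples on $m$ bins, Paninski's test consistently separates the uniform distribution from those more than $\epsilon$ away in $L_1$ whenever $N\epsilon^2\gg m^{1/2}$. For $\epsilon$ bounded away from 2, no test can do with less. We give a short, self-contained proof of both statements. The hardest step of the original argument, a lower bound on the shift in the mean of the test statistic, reduces to $e^y\ge 1+y$ and Cauchy–Schwarz, with no loss in the leading constant. The converse reduces to two moments of a random walk and a birthday calculation. We also correct a constant in the original variance bound.**

***Index Terms*— Uniformity testing, birthday problem, minimax bounds.**

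## Introduction

Suppose that $N$ independent samples are drawn from a distribution $p$ on $m$ bins, and let $u$ be the uniform distribution. When can we decide between

$$H_0: p=u \qquad\text{and}\qquad H_A: \|p-u\|_1>\epsilon$$

with both error probabilities tending to zero? Here $0<\epsilon<2$. For the sparse regime $N=o(m)$, Paninski (2008) gave the answer $N^2\epsilon^4/m\to\infty$, and attained it with a test based on $K_1$, the number of bins holding exactly one sample. We reprove this result, numbering our statements to match his.

The main difficulty is that the mean of $K_1$ is not concave in $p$. Paninski constructs a piecewise convex lower bound for each bin's contribution to the shift in the mean, applies Jensen's inequality, and then expands the bound near $1/m$. Later accounts (Canonne, 2022; Du et al., 2026) adapt this argument. Other statistics reach the same rate, even without sparsity (Valiant and Valiant, 2014; Diakonikolas et al., 2016, 2017), but bring their own difficulties. The pairwise collision count has a cubic term in its variance, and the empirical $L_1$ distance is analyzed by a Hessian calculation and majorization.

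Our main contribution is to replace the piecewise construction by a single rational function, valid for every bin. Its denominators sum to $m$, so Cauchy–Schwarz produces the $L_1$ distance directly. No derivatives, case distinctions or remainder terms are needed. The accompanying variance bound is not new. It appears in Canonne (2022), where, as we recall, the key inequality is credited to F. Nazarov. We include a brief counting proof.

For the converse, the usual second-moment method (Ingster and Suslina, 2003; Paninski, 2008) is short in its modern form (see Bubeck et al., 2020). By itself, however, it rules out only tests of sufficiently small size, whereas Paninski's statement covers every size bounded away from one. Like Kim (2026), we instead bound the Kullback–Leibler divergence of the null from Paninski's mixture. Kim does this by a recursion on the number of samples in a pair of bins. We observe that the direct calculation he uses for Gaussian data also works here, because counts are integers.

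Two details of the original statements need care. The converse requires a restriction on $\epsilon$: the original proof assumes $\epsilon\le1$, and we allow $\epsilon\le\epsilon_0$ for any fixed $\epsilon_0<2$. Also, the original power bound takes a coefficient from a variance lemma that is false as printed. We prove the corrected power bound for all thresholds below the mean of the statistic. We recover the printed bound when, in addition, the threshold is $O(N^2/m)$ and $N^2/m$ is bounded away from zero. This includes the setting of the consistency theorem.

## Upper bound

Assume $2\le N<m$. Let $C=N-K_1$ be the number of samples that share their bin with another sample, and write

$$\lambda=N^2/m,\qquad \mu_p=E_p(C),\qquad \Delta=\mu_p-\mu_u=E_u(K_1)-E_p(K_1).$$

A given sample is alone in its bin with probability

$$s=\sum_i p_i(1-p_i)^{N-1},$$

so $E_p(K_1)=Ns$. A union bound gives $\mu_u\le\lambda$.

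**Lemma 1.** *For every $p$,*

$$\Delta\ \ge\ \lambda\Big(1-\frac1N\Big)\Big(1-\frac Nm\Big)^2\,\|p-u\|_1^2 .$$

*Proof:* Put $a=(N-1)/(m-1)<1$ and $x_i=mp_i-1$. Then $\sum_i x_i=0$ and $1+ax_i>0$. Using $e^y\ge1+y$ twice,

$$\Big(\frac{1-p_i}{1-1/m}\Big)^{N-1}=\Big(1-\frac{x_i}{m-1}\Big)^{N-1}\le e^{-ax_i}\le\frac1{1+ax_i}.$$

Multiply by $p_i=(1+x_i)/m$ and sum:

$$\frac{E_p(K_1)}{E_u(K_1)}\le\frac1m\sum_i\frac{1+x_i}{1+ax_i}=\frac1m\sum_i\Big[1+(1-a)x_i-a(1-a)\frac{x_i^2}{1+ax_i}\Big].$$

The linear terms cancel, and by Cauchy–Schwarz

$$\frac1m\sum_i\frac{x_i^2}{1+ax_i}\ \ge\ \frac{(\sum_i|x_i|)^2}{m\sum_i(1+ax_i)}=\|p-u\|_1^2 .$$

Thus $\Delta\ge E_u(K_1)\,a(1-a)\,\|p-u\|_1^2$. Finally, $E_u(K_1)\ge N-\lambda$ and $(N-1)/m\le a\le N/m$. □

The variance is controlled by the mean number of coincident samples.

**Lemma 2.** *For every $p$, $\ \mathrm{Var}_p(K_1)\le3\mu_p\le3(\Delta+\lambda)$.*

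*Proof:* Let $r=\sum_ip_i(1-p_i)^{N-2}$ be the probability that sample 1 matches none of samples $3,\dots,N$. Then $r-s$ is the probability that sample 2 is its only match. There are $N-1$ candidates for an only match, and these events are disjoint, so $(N-1)(r-s)\le1-s$.

Since $1-p_i-p_j\le(1-p_i)(1-p_j)$, two given samples are both alone with probability

$$\sum_{i\ne j}p_ip_j(1-p_i-p_j)^{N-2}\le r^2 .$$

Writing $K_1$ as a sum of $N$ indicators and using $r+s\le2$, we obtain

$$\mathrm{Var}_p(K_1)\le Ns(1-s)+N(N-1)(r^2-s^2)\le3N(1-s)=3\mu_p.\qquad\square$$

Paninski's test rejects $H_0$ when

$$T=N(1-1/m)^{N-1}-K_1=C-\mu_u$$

exceeds a threshold $T_\alpha>0$.

**Theorem 3.** *For $2\le N<m$, and every $p$ with $\Delta>T_\alpha$,*

$$P_u(T\ge T_\alpha)\le\frac{3\lambda}{T_\alpha^2},\qquad P_p(T\le T_\alpha)\le\frac{3(\Delta+\lambda)}{(\Delta-T_\alpha)^2}. \tag{1}$$

*If $12\le N\le m/12$ and $T_\alpha=N^2\epsilon^2/2m$, the size is at most $12/(\lambda\epsilon^4)$ and the power is at least $1-192/(\lambda\epsilon^4)$ throughout $H_A$. In particular, this test is uniformly consistent when $N=o(m)$ and $N^2\epsilon^4/m\to\infty$.*

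*Proof:* Since $E_u(T)=0$ and $E_p(T)=\Delta$, the bounds (1) follow from Lemma 2 and Chebyshev's inequality. Substituting $T_\alpha=\lambda\epsilon^2/2$ gives the stated size.

For $p\in H_A$, Lemma 1 gives $\Delta\ge(11/12)^3\lambda\epsilon^2\ge\frac34\lambda\epsilon^2$, so $\Delta-T_\alpha\ge\Delta/3$. Hence

$$P_p(T\le T_\alpha)\le\frac{27}{\Delta}+\frac{27\lambda}{\Delta^2}\le\frac{36\epsilon^2+48}{\lambda\epsilon^4}\le\frac{192}{\lambda\epsilon^4}.$$

In the stated limit $N\ge\lambda\to\infty$, so $12\le N\le m/12$ eventually holds. □

This completes the proof of sufficiency. The following note only reconciles (1) with the original statement.

*A note on the constant.* Paninski's variance and power bounds have $\Delta+O(\lambda)$ where ours have $3(\Delta+\lambda)$. For the variance, the coefficient 1 is incorrect. If $N=2$, $p$ is uniform on four bins and $m\to\infty$, then $\mathrm{Var}_p(K_1)=3/4$, while $\Delta\to1/2$ and $\lambda\to0$.

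For the power, the term in $\Delta$ can be removed from the numerator altogether. For $0<T_\alpha<\Delta$,

$$P_p(T\le T_\alpha)\le\frac{O(1+\lambda+T_\alpha)}{(\Delta-T_\alpha)^2}. \tag{2}$$

To see this, put $c=\mu_u+T_\alpha$, so that the event is $\{C\le c\}$. If $\mu_p\le20(1+c)$, apply Lemma 2 and Chebyshev. Otherwise $N>20$. Compute $C$ separately within two disjoint blocks of $n=\lfloor N/2\rfloor$ samples. The two counts are independent, and neither exceeds $C$. Since $(1-y^k)/k$ is nonincreasing in $k$ for $y\in[0,1]$, their common mean satisfies

$$\mu'\ge\frac{n(n-1)}{N(N-1)}\,\mu_p\ge\frac{\mu_p}{10}>2c.$$

Lemma 2 and Chebyshev, applied in each block, give $P_p(C\le c)\le(12/\mu')^2\le(120/\mu_p)^2$. This proves (2), because $\mu_p\ge\Delta-T_\alpha$.

When $T_\alpha=O(\lambda)$ and $\lambda$ is bounded away from zero, (2) implies the printed power bound. We do not claim the coefficient 1 outside this range. For $\epsilon$ bounded away from 2 and large $m$, however, this is the only range in which the printed bounds are informative uniformly over $H_A$. Indeed, $H_A$ then contains a uniform distribution on a fixed fraction of the bins, for which $\Delta=O(\lambda)$. This forces $T_\alpha=O(\lambda)$, and the size bound is then vacuous as $\lambda\to0$.

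## Lower bound

Now consider an arbitrary test, possibly randomized, of size $\alpha<1$. Let $\beta$ be the supremum over $H_A$ of its probability of accepting $H_0$, so that its minimum power is $1-\beta$. Let $U$ be the law of the whole sample under $H_0$. If $Q$ is the law of a sample from a randomly chosen member of $H_A$, then $\beta\ge Q(\text{accept})$. We no longer assume $N<m$.

**Theorem 4.** *If $m\ge2$ and $\epsilon\le1/2$, every test of size $\alpha<1$ satisfies*

$$\beta\ \ge\ \exp\Big(-\frac{\log2+11N^2\epsilon^4/m}{1-\alpha}\Big).$$

*Proof:* We use Paninski's mixture. Set $\theta=2\epsilon$ and group the bins into $\lfloor m/2\rfloor$ pairs, giving any leftover bin mass $1/m$. Within each pair, independently, assign the two masses

$$\frac{1\pm\tanh\theta}{m}=\frac{e^{\pm\theta}}{m\cosh\theta}$$

in uniformly random order. The result lies in $H_A$, since its distance from $u$ is at least $\frac23\tanh\theta\ge\frac23\theta\tanh1>\epsilon$.

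Let $n_j$ and $d_j$ be the sum and the difference of the two counts in pair $j$. Averaging over the orders gives

$$\frac QU=\prod_j\frac{\cosh(\theta d_j)}{(\cosh\theta)^{n_j}} .$$

Under $U$, the difference $d_j$ is a sum of $N$ independent symmetric steps in $\{0,\pm1\}$, each nonzero with probability $2/m$. Therefore

$$E_u(d_j^2)=E_u(n_j),\qquad E_u(d_j^4-d_j^2)=3N(N-1)(2/m)^2 .$$

With $h=\log\cosh$, the first identity lets us write the divergence as

$$D=E_u\log\frac UQ=\sum_jE_u\big[d_j^2\,h(\theta)-h(\theta d_j)\big].$$

The bracket vanishes when $|d_j|\le1$. In general it is at most $\theta^4d_j^4/12$, because $h''(y)=1-\tanh^2y\in[1-y^2,1]$ integrates to $y^2/2-y^4/12\le h(y)\le y^2/2$. As $d_j$ is an integer, the bracket is thus always at most $\theta^4(d_j^4-d_j^2)/9$. The second identity now gives

$$D\le\frac m2\cdot\frac{\theta^4}{9}\cdot\frac{12N^2}{m^2}\le\frac{11N^2\epsilon^4}{m}.$$

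Finally, the log-sum inequality, applied to the two outcomes of the test, yields

$$D\ge(1-\alpha)\log\frac{1-\alpha}{Q(\text{accept})}+\alpha\log\frac{\alpha}{Q(\text{reject})}\ge(1-\alpha)\log\frac1\beta-\log2 .\qquad\square$$

## An alternate lower bound

For larger $\epsilon$ we use the standard birthday construction, in which $p$ is uniform on a random set of bins (cf. Goldreich and Ron, 2000). Its likelihood ratio is bounded below at every point.

**Theorem 5.** *If $k$ is an integer with $N\le k\le m$ and $\epsilon<2(1-k/m)$, every test of size $\alpha$ satisfies*

$$\beta\ge(1-\alpha)(1-N/k)^N .$$

*Proof:* Let $p$ be uniform on a uniformly chosen set of $k$ bins, so that $\|p-u\|_1=2(1-k/m)>\epsilon$. For a sample $\vec x$ occupying $\ell\le N$ bins,

$$Q(\vec x)=k^{-N}\prod_{i=0}^{\ell-1}\frac{k-i}{m-i}\ge k^{-N}\Big(\frac{k-N}{m}\Big)^N=(1-N/k)^N\,U(\vec x).$$

Multiply by the probability of accepting at $\vec x$ and sum. □

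Together these bounds give the converse to Theorem 3.

**Corollary 6.** *Let $m\to\infty$ with $\epsilon\le\epsilon_0$ for a fixed $\epsilon_0<2$. If $N^2\epsilon^4/m$ stays bounded, then any sequence of tests with size bounded away from one has minimum power bounded away from one.*

*Proof:* Where $\epsilon\le1/2$, use Theorem 4. Along the rest of the sequence $\lambda=N^2/m$ is bounded. Fix $0<\delta<1-\epsilon_0/2$ and take $k=\lceil\delta m\rceil$. For large $m$, Theorem 5 applies and $N\le k/2$, so $\beta\ge(1-\alpha)e^{-2N^2/k}\ge(1-\alpha)e^{-2\lambda/\delta}$. □

The corollary covers both of Paninski's conditions, namely $N^2\epsilon^4<m\log5$ and bounded $N^2/m$. Applied to subsequences, it shows that $N^2\epsilon^4/m\to\infty$ is necessary for uniform consistency when $\epsilon$ is bounded away from 2.

Some restriction on $\epsilon$ is unavoidable. If $\epsilon=2-3/m$, every $p\in H_A$ satisfies $\sum_i\min(p_i,1/m)<3/(2m)$, and so puts all but $1/(2m)$ of its mass on one bin. Two samples then suffice: reject when they coincide.
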